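# WHEN RELEASE IS A REDUNDANT CONSTRAINT: A SHORT PROOF OF EXACT ADAPTER CONTINUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adapter weights behind permanently zero gates keep moving, but only along one line. We use this fact to give a simpler proof of the adaptive-release theorem of Anonymous (2027): replacing those weights by their squared norm preserves every learning event. All later candidates, accepted or rejected, lie in a fixed subspace, so constraining the trials to that subspace changes nothing. The constrained learner is the original program with a single hidden weight, and the stored energy is the square of that weight. Acceptance, rejection, rollback and stopping then need no separate arguments. The proof covers the whole theorem, including adaptive schedules, merged releases and restoration.

## 1 INTRODUCTION

A weight that no longer affects predictions can still affect training, through a norm constraint or a line search. Theorem 1 of Anonymous (2027), which we call *the source*, shows that one scalar accounts for all such effects in a gated low-rank learner. Its proof is a simulation. It derives the correction that hidden weights make to the acceptance test, then carries a relation between two executions through each kind of event.

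We work with one execution and an elementary principle: *a unique minimizer that lies in a subspace is also the unique minimizer over that subspace.*

**Restrict the problem.** Factor and gate trials are instances of one minimization. After permission, all their solutions lie in one subspace.

**Recognize the compact learner.** On that subspace, the original program already performs the compact updates. Its control flow is inherited without being inspected.

## 2 THE LEARNER AND THE LINE IT NEVER LEAVES

**Minimal example.** We vary the source's opening example. Let $f=\frac32x^2+\frac12\|y\|^2$, where $y\in\mathbb R^2$ sits behind a zero gate. From $x=1$, $y=(3,4)$, a gradient step of size $1/4$ gives $x^+=1/4$ and $y^+=3y/4$. With $\nu=1/2$, the left side of test (4) below is $9/32-25/32<0$, so the step is accepted at zero tolerance. Deleting $y$ leaves $9/32$ and rejects it.

Deletion restricts the problem to $y=0$, a subspace that misses the run. The line $y=r(3/5,4/5)$ contains the run. Restricting to it gives $\frac32x^2+\frac12r^2$ with $r=5$, and the original decision.

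**Gated model.** The predictor is
$$W=W_0+sB\,\mathrm{Diag}(\gamma)A. \tag{1}$$
Atom $j\in\{1,\dots,r_0\}$ consists of column $j$ of $B$ and row $j$ of $A$. Let $d$ be the displacement of $(B,A)$ from an arbitrary fixed anchor. A *point* is $z=(d,\gamma)$ in $\mathcal K=\{\|d\|\le R\}\times[0,1]^{r_0}$, and
$$f(z)=\mathcal L(W)+\tfrac\mu2\|d\|^2+\varphi(\gamma),\qquad F(z)=f(z)+\lambda^\top\gamma. \tag{2}$$
In the source, $\mathcal L$ is cross-entropy and $\varphi$ is the smooth part of a gate penalty. We use only their differentiability.

**Full execution.** Fix a differentiable, strongly convex gate kernel $\mathcal H$ on $[0,1]^{r_0}$. Put $h(z)=\frac12\|d\|^2+\mathcal H(\gamma)$ and $\Delta(w,z)=h(w)-h(z)-\langle\nabla h(z),w-z\rangle$. A *trial* in block $i\in\{d,\gamma\}$, with inverse step $M>0$, returns the unique minimizer
$$z^+=\arg\min\{\langle\nabla F(z),w-z\rangle+M\Delta(w,z):\ w\in\mathcal K,\ w=z\text{ outside block }i\}. \tag{3}$$
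For the factor block, this projects $d-\nabla_df/M$ onto the ball. For the gate block, it is the Bregman proximal step. The acceptance test is
$$f(z^+)-f(z)-\langle\nabla f(z),z^+-z\rangle-(1-\nu_i)M\Delta(z^+,z)\le\epsilon\max(1,|f(z)|). \tag{4}$$

A deterministic controller runs sweeps of factor and gate trials. It handles backtracking, trial caps, rollback and stopping, with budgets counted in learning events. The *state* consists of its control variables and at most three points: the current point, a candidate and a pre-sweep snapshot. Every new point is a trial output or a copy. At a *completed checkpoint*, between sweeps, only the current point is held.

**Permission.** A set $D$ of atoms is *permitted* at a checkpoint if $\gamma_D=0$ there and every later gate trial of the full run, within its original horizon, returns $\gamma_D=0$. As in the source's theorem, permission is a hypothesis, and any valid certificate may supply it.

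**Compact execution.** Write $d=(p,y)$ and $\gamma=(g,\gamma_D)$, where $y=d_D$ collects the factor coordinates of $D$. Let $f_P(p,g)$ be $f$ at $y=0$, $\gamma_D=0$. The compact learner keeps the controller and stores each point as $(p,v,g)$. Its factor trial is
$$\begin{gathered}u=p-\nabla_pf_P/M,\qquad t=1-\mu/M,\qquad \kappa=\min\{1,R/\sqrt{\|u\|^2+t^2v}\},\\ \psi=\kappa t,\qquad p^+=\kappa u,\qquad v^+=\psi^2v,\end{gathered} \tag{5}$$
with $\kappa=1$ if the denominator vanishes. Its gate trial, gate pairing and gate divergence are those of (3)–(4) in $g$ alone, with kernel $\mathcal H(g,0)$. Table 1 gives its other reads. These formulas are the source's definition of the compact learner. Their correctness is proved below.

Table 1: Reads that involve hidden weights. The last three belong to factor trials.

| Read | Full learner | Compact learner |
|---|---|---|
| Objective, also used in $F$ and the tolerance | $f$ | $f_P+\mu v/2$ |
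| Squared norm before projection | $\lVert d-\nabla_df/M\rVert^2$ | $\lVert u\rVert^2+t^2v$ |
| Pairing | $\langle\nabla_df,d^+-d\rangle$ | $\langle\nabla_pf_P,p^+-p\rangle+\mu(\psi-1)v$ |
| Squared step | $\lVert d^+-d\rVert^2$ | $\lVert p^+-p\rVert^2+(\psi-1)^2v$ |

The compact learner starts with $D=\varnothing$ and $v=0$. *Releasing* a set $E$ disjoint from $D$ discards its coordinates and sets $v\leftarrow v+\|d_E\|^2$. Certificate checks write only to a separate cache, which may influence the release schedule but is invisible to the controller. A *lossless restore* resumes at an interruption point with the state saved there, under the same data and rules.

## 3 RESTRICT THE PROBLEM AND KEEP THE RUN

Let $\Pi_D$ keep the control variables and replace each held point by $(p,\|y\|^2,g)$. Let $T_F$ and $T_C$ advance the full and compact learners by one learning event, ignoring certificate work. The *events* are retained candidates, acceptances, rejections, commits, objective and predictor values, rollbacks and the halt.

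**Theorem 1 (Adaptive release; Anonymous, 2027).** *Work in exact arithmetic. Assume that sets are released only at completed checkpoints where they are permitted. Assume that the controller reads released weights only through Table 1, and in particular does not inspect their raw gate gradients. Assume also that checking between events takes finite work.*

*Then every such release schedule, however adaptively chosen, produces the event sequence of the full learner. For fixed $D$,*
$$\Pi_DT_F=T_C\Pi_D \tag{6}$$
*holds at every state from a checkpoint permitting $D$ onward. Disjoint releases merge by adding their energies. Finitely many lossless restores leave the event sequence unchanged.*

*Proof.* For $D=\varnothing$ the two learners coincide. Otherwise, at a checkpoint permitting $D$, choose a unit vector $e$ with $y\in\mathbb Re$; any $e$ will do if $y=0$. Define the subspace
$$L=\{z:\ y\in\mathbb Re,\ \gamma_D=0\}.$$

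*The full run stays in $L$.* When $\gamma_D=0$, the predictor (1) does not involve $y$, so $f=f_P+\mu\|y\|^2/2$. The gradient step of a factor trial therefore multiplies $y$ by a scalar, as does the projection onto the ball, and the gates do not move. A gate trial fixes $y$ and returns $\gamma_D=0$ by permission. All other points are copies.

*Restricting to $L$ changes nothing.* The unique minimizer in (3) lies in $L$, so we may add the constraint $w\in L$. Every gradient in (3)–(4) is then paired with a direction in $L$, and is thus a derivative of the restricted function. The point before projection also lies in $L$, so its norm is unchanged. Hence the full run is the run of the same program on the problem restricted to $L$.

*The restricted program is the compact learner.* Use orthonormal coordinates $(p,r,g)$ on $L$, with $y=re$. The restricted problem has
$$f=f_P(p,g)+\tfrac\mu2r^2,\qquad \|p\|^2+r^2\le R^2,\qquad\text{gate kernel }\mathcal H(g,0).$$
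Its gate block is the compact gate block by definition. Its factor trial projects $(u,tr)$ onto the ball, giving $(\kappa u,\psi r)$. With $v=r^2$, this is (5), and the contributions
$$\mu r^2/2,\qquad (tr)^2,\qquad \mu r(\psi r-r),\qquad (\psi r-r)^2$$
of the coordinate $r$ are the four $v$-terms of Table 1. So the compact learner is the restricted program, storing $r^2$ in place of $r$. This gives (6) and equality of events at fixed $D$.

*Releases and restores.* If the compact state is $\Pi_D$ of the full state, (6) keeps it so until the next release, whenever that occurs. Releasing $E$ turns it into $\Pi_{D\cup E}$ of the full state, since $\|d_{D\cup E}\|^2=\|d_D\|^2+\|d_E\|^2$. Both $D$ and $E$ are permitted at that checkpoint, so the argument applies again to $D\cup E$. Starting from $D=\varnothing$, this covers all releases. Checks and restores leave the learning state as it was and take finite work, so they neither alter nor block an event. □

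The proof allows nonzero anchors, zero energy and either sign of $t$. The vector $e$ is never stored.

The source's collected acceptance correction is now a by-product. The linearization error of $\mu r^2/2$ is $\mu(r^+-r)^2/2$. Hence $r$ contributes $\frac12[\mu-(1-\nu_d)M](\psi-1)^2v$ to the left side of (4), and an implementation using this expression evaluates the same test.

### 3.1 ONE COORDINATE FOR EACH DECAY RATE

Enlarging the subspace gives the source's spectral summary by the same argument.

**Corollary 2 (Several quadratic modes).** *Fix $D$ and replace $\mu\|y\|^2/2$ by $\frac12\sum_{\ell=1}^K\mu_\ell\|P_\ell y\|^2$, where the $P_\ell$ are nonzero, mutually orthogonal projectors summing to the identity. Under the hypotheses of Theorem 1 for this objective, the energies $v_\ell=\|P_\ell y\|^2$ preserve all events. They evolve by $v_\ell^+=\psi_\ell^2v_\ell$, where $t_\ell=1-\mu_\ell/M$ and $\psi_\ell=\kappa t_\ell$. Each $v$-term in $\kappa$ and Table 1 becomes the corresponding sum over $\ell$.*

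*Proof.* Choose a unit vector $e_\ell$ in the range of $P_\ell$ with $P_\ell y\in\mathbb Re_\ell$. Replace $\mathbb Re$ by the span of the $e_\ell$. A factor trial rescales each $P_\ell y$, so the run stays in the new subspace and the restriction is again redundant. In orthonormal coordinates the trial sends $r_\ell$ to $\psi_\ell r_\ell$, and each coordinate contributes the four terms above with $v_\ell=r_\ell^2$. □

## 4 WHICH STEPS DOES RESTRICTION REMOVE?

The only earlier proof we know is in Section 3 and Appendix C.1 of the source. It is also elementary, and the gain here is in how much must be checked (Table 2).

Table 2: Obligations in the two proofs.

| Obligation | Source | This proof |
|---|---|---|
| Equal acceptance decisions | Derives a residual correction and a signed guard, its (8), (9) and (28) | The same test at the same points |
| Equal gate steps | Tracks the omitted displacement, pairing, divergence and ridge terms | The same redundant constraint as for factor steps |
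| Acceptance, rejection, rollback and halt | Checks a state-and-snapshot relation for each | One program produces one run |
| Form of the gate kernel and penalty | Assumed separable | Separability is unused |

Three ingredients come from the source: a factor trial rescales the hidden block, energies add at a release, and a lossless restore is the identity. Its cross-entropy certificate, necessity results and floating-point analysis are separate from Theorem 1. We neither use nor reprove them.

## 5 RELATED WORK AND IMPLICATIONS

**Constraints that cost nothing.** The theorem and the compact learner are due to Anonymous (2027). That paper also uses motion along a ray to build its permission certificate. Safe screening rests on the principle that constraints already satisfied by an optimum may be imposed for free (El Ghaoui et al., 2010). Subspace implementations of quasi-Newton methods apply a similar principle to every step, reproducing the iterates inside the span of past gradients (Gill and Leonard, 2001; Wang and Yuan, 2006). Our contribution is to recognize adapter release as an instance of this idea.

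Bottou (2012) implements weight decay by storing a vector and a scalar multiplier. Ganev et al. (2021) compress radial networks losslessly by orthogonal changes of basis, and relate gradient descent on the small model to projected gradient descent on the large one. Equation (6) is a refinement mapping in the sense of Abadi and Lamport (1991), with checks and restores as stuttering steps.

**Conclusion.** Once their gates are permanently zero, any number of hidden weights act as a single weight that feels only the ridge and the ball. Release stores the square of that weight, and the original program continues its original run.

## REPRODUCIBILITY STATEMENT

Sections 2 and 3 contain every definition and argument needed. No cited result is used in a proof, and no experiments are reported.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been machine-checked.
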